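# Controlled Query Evaluation for Regular Datalog Ontologies: Deciding the Existence of Optimal Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal view is a finite anonymised dataset that gives users a maximal set of query answers without disclosing a policy. For Datalog ontologies over unary and binary predicates and arbitrary conjunctive policies, we characterise the optimal censors that a view can realise. We then show that existence of an optimal view is 2ExpTime-complete for *regular* Datalog ontologies. These combine role chains, given by finite automata, with frontier-guarded rules whose guards are simple. If the rule bodies and the policy are also acyclic, every optimal censor has a view, even with existential rules.

## 1 Introduction

An ontology lets users infer more than they have been told, so a system that holds confidential data must control the consequences of its answers. In Controlled Query Evaluation (CQE) this is the task of a *censor*, which withholds enough answers to keep a *policy* secret. A censor is *optimal* if it could not release anything more.

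Cuenca Grau, Kharlamov, Kostylev and Zheleznyakov [2015] implement censors by *views*, that is, finite anonymised datasets that can be handed to an ordinary reasoner. They prove that an optimal view exists if both the Datalog ontology and the policy are guarded and tree-shaped, and that existence is undecidable for unrestricted Datalog. Their positive theorem excludes transitivity, role chains, nominals and all cyclic policies. With cyclic policies an optimal view may or may not exist, and we know of no earlier procedure that tells which.

In Section 4 we give a necessary and sufficient condition for an optimal censor of a Datalog instance to have a view. The condition concerns only pairs and triples of anonymous individuals. Its necessity rests on the algebraic theory of constraint satisfaction.

In Section 5 we prove our main result: for regular Datalog ontologies and arbitrary conjunctive policies, existence of an optimal view is 2ExpTime-complete, and a view can be computed whenever there is one. This class contains all guarded, frontier-guarded and monadic Datalog ontologies. It also contains the OWL 2 RL ontologies of the 2015 paper that have regular role chains and no at-most restrictions.

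Finally, we extend the existence guarantee itself. It holds for every optimal censor of an acyclic regular instance, with existential rules allowed.

## 2 Preliminaries

All predicates are unary or binary. Equality ≈ is an ordinary predicate; if it is used, its axioms belong to the ontology, with reflexivity restricted to terms that occur in some atom.

**Datasets and Ontologies.** A *dataset* is a finite set of facts. An *ontology* is a finite set of rules $\varphi(\vec x)\to\exists\vec y.\,\psi(\vec x,\vec y)$. The body $\varphi$ and head $\psi$ are nonempty conjunctions of atoms, possibly with constants, and all of $\vec x$ occur in $\varphi$. The variables shared by body and head form the *frontier*. A rule is *Datalog* if its head is one atom and $\vec y$ is empty. It is *guarded* if one body atom contains all of $\vec x$.

**Regular Ontologies.** A *role* is a binary predicate $R$ or its inverse $R^-$, where $R^-(s,t)$ means $R(t,s)$. A *chain rule* has the form
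$$\rho_1(x_0,x_1)\wedge\dots\wedge\rho_n(x_{n-1},x_n)\to R(x_0,x_n),$$
with $n\ge1$, roles $\rho_i$ and distinct variables. We read it as the productions $R\to\rho_1\cdots\rho_n$ and $R^-\to\rho_n^-\cdots\rho_1^-$.

Given a set of chain rules, let $L_R$ be the set of words of roles derivable from $R$, including $R$ itself. The rules derive $R(s,t)$ from a set of atoms exactly when it contains a walk from $s$ to $t$ with label in $L_R$. We call $R$ *simple* if all words in $L_R$ have length one.

**Definition 1.** An ontology is *regular* if it consists of

- chain rules for which every $L_R$ is a regular language, and
- *local* rules, each with either at most one frontier variable, or two that occur together in a body atom with a simple predicate (the *guard*).

Nondeterministic automata for the $L_R$ are given with the ontology and count towards its size.

Without chain rules every predicate is simple, so guarded and frontier-guarded ontologies are regular.

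**OWL 2 Profiles.** We understand RL, EL and QL as the rule languages in Table 1 of [Cuenca Grau et al., 2015]. Apart from at-most restrictions (type (1) there), each rule in that table is a chain rule or has one frontier variable. The same holds for the equality axioms. They preserve regularity, since they only allow ≈ and its inverse to be inserted into words.

Hence a profile ontology without at-most restrictions is regular whenever its role chains are. The usual $\mathcal{SROIQ}$ condition on role hierarchies ensures this, although the automata may be exponentially large [Horrocks et al., 2006].

**Queries and Structures.** We write $\mathsf{cert}(Q,\mathcal O,\mathcal D)$ for the certain answers to a conjunctive query (CQ) $Q$. A *structure* is a set of atoms whose terms are constants or *nulls*. A finite structure can be read as a Boolean CQ, or as a dataset whose nulls are fresh constants. We write $A\to B$, and say that $A$ *maps* to $B$, if there is a homomorphism from $A$ to $B$ that fixes constants.

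## 3 Basic Framework

We use the framework of Cuenca Grau et al. [2015]. An *instance* $\mathbf I=(\mathcal O,\mathcal D,P)$ consists of an ontology, a dataset and a CQ $P$, the policy. Let $\Sigma$ be its set of predicates and $C\neq\emptyset$ its set of constants. The *secrets* are the Boolean CQs $P(\vec a)$ with $\vec a\in\mathsf{cert}(P,\mathcal O,\mathcal D)$. A structure or a set of Boolean CQs is *safe* if, together with $\mathcal O$, it entails no secret.

A *censor* assigns to each CQ $Q$ a subset of $\mathsf{cert}(Q,\mathcal O,\mathcal D)$. Its *theory* consists of all $Q(\vec a)$ such that $\vec a$ is returned for $Q$. A censor is *optimal* if it is pointwise maximal among those with a safe theory.

A *view* is a finite structure $V$. Its censor returns $\mathsf{cert}(Q,\mathcal O,\mathcal D)\cap\mathsf{cert}(Q,\mathcal O,V)$, and $V$ is optimal if this censor is.

Optimal censors correspond, via $Q\mapsto\{\vec a\mid Q(\vec a)\in T\}$, to the maximal safe sets $T$ of Boolean CQs entailed by $\mathcal O\cup\mathcal D$. We call these sets *optimal theories*. They exist by compactness and Zorn's lemma, and they are closed under conjunction and homomorphic preimages. We say that $T$ *has a view* if its censor is the censor of a view.

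**Proposition 2.** *An optimal theory has a view if all its members map to one finite safe structure. For Datalog ontologies the converse also holds.*

**Example 3.** Let $\mathcal D=\{E(a,a)\}$ and $P=\exists x.\,E(x,x)$. Consider the regular ontologies
$$\begin{aligned}
\mathcal O_1&=\{E(x,y)\to E(y,x),\ \ E(x,y)\wedge E(y,z)\wedge E(z,u)\to E(x,u)\},\\
\mathcal O_2&=\{E(x,y)\wedge E(y,z)\to E(x,z)\}.
\end{aligned}$$
Under $\mathcal O_1$ the safe structures are the bipartite graphs, and the single edge $E(a,n)$, with $n$ a null, is an optimal view.

Under $\mathcal O_2$ they are the directed acyclic graphs. No finite one admits homomorphisms from all directed paths, so there is no optimal view.

All trees are safe in both cases. Thus existence of a view is not determined by the safe tree-shaped queries. ◊

## 4 Characterisation of Optimal View Censors

Fix an instance with a Datalog ontology, not necessarily regular, and an optimal theory $T$. Let $H$ be the least model of $\mathcal O\cup\mathcal D$.

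We first record which constant each null anonymises. Give every null a *sort* in $C$, with infinitely many nulls of each sort, and let each constant be its own sort. An atom is *sound* if replacing its terms by their sorts gives an atom of $H$. A *pattern* is a finite set of sound atoms. Up to renaming of nulls, patterns are exactly the Boolean CQs entailed by $\mathcal O\cup\mathcal D$, so we regard $T$ as a set of patterns. From now on, renamings preserve sorts.

An *interface* is a finite set $X\supseteq C$ of terms. The *gluing* $A\oplus_XB$ is the union of $A$ and $B$ after their nulls outside $X$ have been renamed apart. When working over $X$, we ignore the names of these nulls.

**Definition 4.** An *$X$-family* is a nonempty subset of $T$ closed under $\oplus_X$. An *$X$-type* is a maximal $X$-family.

For each sort, fix distinct nulls $x,y,z$ of that sort. The $(C\cup\{x,y\})$-types are the *binary types* of the sort. Let $A(s,t)$ denote $A$ with $x,y$ replaced by $s,t$ and all other nulls replaced by fresh ones. A binary type $\tau$ is

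- *dense* if $A(x,z)\cup A(z,y)\in\tau$ for every $A\in\tau$;
- *strict* if $A(x,x)\notin T$ for some $A\in\tau$.

A binary type is a maximal harmless description of two anonymous individuals. It is strict if they cannot be merged, and dense if a third individual can always be put between them.

**Theorem 5.** *An optimal theory of an instance with a Datalog ontology has a view if and only if it has finitely many binary types and none of them is both dense and strict. In that case, if each sort has at most $r$ binary types, there is a view that is a pattern with fewer than $3\cdot r!$ nulls of each sort.*

**Example 6.** For $\mathcal O_2$ in Example 3, take all patterns $A$ such that $A\cup\{E(a,x),E(x,y)\}$ has no directed cycle. They form a binary type. It is strict because it contains $E(x,y)$, and dense because $z$ can be ordered between $x$ and $y$. ◊

Counting alone does not exclude dense strict types: on three elements, the relation $\neq$ has no loop and is contained in its own square. The proof uses the fact that disclosure is detected by a Datalog program, which prevents a view from behaving in this way.

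## 5 Optimal View Censors for Regular Ontologies

The condition in Theorem 5 cannot be tested in general, because view existence is undecidable. For regular ontologies it can.

### 5.1 Regular Datalog with Arbitrary Policies

**Theorem 7.** *For instances with a regular Datalog ontology and an arbitrary CQ as policy, existence of an optimal view is 2ExpTime-complete. Hardness holds already when the ontology is guarded. If an optimal view exists, then one of at most triply exponential size can be computed.*

*Proof (idea).* We summarise a model at an interface by the small queries it satisfies there, and show that models with equal summaries can be glued. Every optimal theory and every binary type is then described by one of doubly exponentially many summaries. Optimality, density and strictness all reduce to one comparison between summaries, which a fixpoint computation decides.

For hardness we encode alternating machines with exponential space. The details are in Appendices A.2 and B. ∎

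### 5.2 Acyclic Instances and OWL 2 Profiles

We next give a class for which no test is needed.

**Definition 8.** The *graph* of a conjunction of atoms has its variables as vertices, and one undirected edge for each binary atom both of whose arguments are variables. An instance is *acyclic* if the graphs of all rule bodies and all secrets are forests (in particular, without loops or parallel edges).

Cycles through constants, or through answer variables of the policy, are therefore allowed.

**Theorem 9.** *Let $\mathbf I$ be an acyclic instance with a regular ontology, which may contain existential rules. Then every optimal theory of $\mathbf I$ has a view. For policies of bounded arity, a view of size exponential in $|\mathbf I|$ suffices.*

Guarded tree-shaped Datalog instances are a special case. For the profiles, Theorems 7 and 9 give the following.

**Corollary 10.** *Consider RL, EL and QL ontologies with regular role chains and no at-most restrictions. If the secrets are acyclic, then every optimal censor is realised by a view. For such RL ontologies, existence of an optimal view is decidable for all CQ policies.*

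## 6 Related Work

CQE goes back to Sicherman et al. [1983]. The closest work is that of Cuenca Grau et al. [2015]. We extend it by (i) an exact criterion for all Datalog instances, (ii) a decision procedure of optimal complexity for regular ones, and (iii) a wider existence guarantee. Their counterexample based on strict total orders suggested our criterion. We do not improve their polynomial bounds, either in data size or for the multi-linear and QL cases.

Later research on CQE has largely studied query answering over all optimal censors [Lembo et al., 2019; Cima et al., 2024]. Finite anonymised datasets reappear as optimal ABox repairs. Baader and Kriegel [2022] construct them for Horn description logics with regular role chains, terminating TBoxes and tree-like unwanted consequences. A repair must follow from the original knowledge base while a view need not, so Theorem 9 does not subsume their result.

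By Proposition 2, a view is essentially a finite template for a constraint satisfaction problem (CSP). Such templates are known for regular families of forbidden forests [Erdős et al., 2017] and relative to certain tree-shaped rules [ten Cate et al., 2023]. The latter paper also uses the rules of $\mathcal O_1$ as an example. Theorem 9 belongs to this line of work, and its proof is a filtration in the style of Fischer and Ladner [1979].

Madelaine and Stewart [2007] determine which vertex-coloured forbidden pattern problems have finite templates. Guzmán-Pro [2024] computes, for CSPs in guarded monotone SNP, a finite template that is correct on inputs of large girth. This yields a canonical candidate template for a single class defined by frontier-guarded rules. It does not cover role chains, which detect cycles of unbounded length, or the choice among optimal theories. Other decision problems for infinite templates have been studied by Bodirsky et al. [2013] and Feller and Pinsker [2026].

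Several of our tools are borrowed. Our types are the maximal primitive positive types of model theory [Bodirsky, 2021]. Barto and Kozik [2012] obtain loops from cyclic polymorphisms in their proof of the Hell–Nešetřil theorem. Gluing structures that agree on pieces of forbidden queries follows Hubička and Nešetřil [2019]. The comparison of addresses in our reduction follows Chaudhuri and Vardi [1997].

## 7 Conclusions

An optimal censor for a Datalog ontology can lack a view for only two reasons: it has infinitely many binary types, or one that is dense and strict. Regularity excludes the first and makes the second decidable.

Our decision procedure does not cover at-most restrictions, or existential rules in cyclic instances. We also do not know whether the triply exponential bound on view size is tight.

## A Appendix (Proofs)

### A.1 Proofs for Sections 3 and 4

**Proof of Proposition 2.** The censor of a view $V$ returns $\vec a$ for $Q$ exactly when $Q(\vec a)$ follows from both $\mathcal O\cup\mathcal D$ and $\mathcal O\cup V$. If $V$ is safe and all members of $T$ map to it, then the theory of this censor is safe and contains $T$. By maximality it equals $T$.

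Conversely, let $\mathcal O$ be Datalog and let $V$ be a view for $T$. The least model of $\mathcal O\cup V$ is finite, and all members of $T$ map to it. It is safe, since any secret it entailed would belong to $T$. ∎

We need one published result.

**Theorem 11** [Larose and Zádori, 2007; Barto and Kozik, 2012]. *Let $W$ be a finite relational structure of finite signature. Suppose that a Datalog program accepts exactly the finite structures with no homomorphism to $W$. Then for every prime $k>|W|$ there is a homomorphism $f\colon W^k\to W$ satisfying $f(w_1,\dots,w_k)=f(w_2,\dots,w_k,w_1)$.*

The first paper shows that the idempotent polymorphisms of the core of $W$ generate a Taylor variety. Theorem 4.1 of the second then gives $f$ on the core, and we compose it with a retraction.

**Proof of Theorem 5.**

(⇒) Let $V$ be a finite safe structure to which all members of $T$ map. Let $U$ consist of $C$ and the terms of $V$. For every pattern $A$ sharing no null with $V$,
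$$A\in T\iff A\to V\iff A\cup V\text{ is safe}.\tag{1}$$
The forward implications are clear. If $A\cup V$ is safe then so is $T\cup\{A\}$, and $A\in T$ by maximality.

Define a relational structure $W$ on $U\times C$ as follows. For each atom $R(c,d)\in H$ it has a relation
$$R_{c,d}=\{((s,c),(t,d))\mid R(s,t)\in V\},$$
and likewise for unary atoms. For each $c\in C$ it has the unary relation $I_c=\{(c,c)\}$. Each of these symbols prescribes a sort for each of its arguments.

We check that Theorem 11 applies. Let $B$ be a finite structure in the signature of $W$. If an element of $B$ is prescribed two sorts, then $B$ has no homomorphism to $W$. Otherwise, form a pattern $B^\circ$: regard elements as nulls of their prescribed sorts, replace each member of $I_c$ by $c$, drop the atoms over the $I_c$, and erase subscripts. Then $B$ has a homomorphism to $W$ iff $B^\circ\to V$. By (1), this holds iff $B^\circ\cup V$ is safe.

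A Datalog program can detect both kinds of failure. Sort clashes need only nonrecursive rules. Further rules copy each input atom without its subscripts, optionally replacing any argument that lies in some $I_c$ by $c$. The result is homomorphically equivalent to $B^\circ$. The program then adds $V$, runs $\mathcal O$, and tests the secrets. It mentions the finitely many terms in $U$. These are eliminated as usual, by substituting them for variables in all possible ways and absorbing them into predicate names.

Now fix a sort. For a pattern $A$, let $S_A\subseteq U^2$ consist of the pairs $(s,t)$ such that $x\mapsto s,\ y\mapsto t$ extends to a homomorphism $A\to V$. Then $A\in T$ iff $S_A\ne\emptyset$, and gluing along $C\cup\{x,y\}$ corresponds to intersection. So every binary type $\tau$ has a member $A_0$ such that $S:=S_{A_0}$ is nonempty and contained in $S_A$ for all $A\in\tau$.

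Pick $(s,t)\in S$. The family $\{A\mid(s,t)\in S_A\}$ contains $\tau$ and hence equals it. Thus the sort has at most $|U|^2$ binary types.

Suppose $\tau$ is dense. Applying density to $A_0$ gives $S\subseteq S\circ S$, so any edge of the digraph $S$ can be replaced by a walk of length two. Hence $S$ has arbitrarily long walks and, being finite, a closed walk. By the same replacement it has closed walks of all greater lengths.

Choose a closed walk $s_1,\dots,s_k,s_{k+1}=s_1$ of prime length $k>|W|$. Let $h_i\colon A_0\to V$ send $(x,y)$ to $(s_i,s_{i+1})$, and take $f$ from Theorem 11. For a term $u$ of sort $c$, let $h(u)$ be the first component of
$$f\big((h_1(u),c),\dots,(h_k(u),c)\big).$$
Since $f$ preserves each $I_c$, the map $h$ fixes constants. Since the atoms of $A_0$ are sound and $f$ preserves the other relations, $h$ is a homomorphism $A_0\to V$. Cyclicity gives $h(x)=h(y)$.

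So $S$ has a loop, and hence so does $S_A$ for each $A\in\tau$. By (1), $A(x,x)\in T$ for all $A\in\tau$, and $\tau$ is not strict.

(⇐) By Zorn's lemma, every member of $T$ lies in an $X$-type, for any interface $X$. For an $X$-type $\tau$ and a pattern $A$,
$$A\in\tau\iff A\oplus_XB\in T\text{ for all }B\in\tau.\tag{2}$$
Indeed, if the right side holds, then the patterns that map to some such $A\oplus_XB$ by a homomorphism fixing $X$ form a family containing $\tau$ and $A$. By (2), $\tau$ is closed under preimages of homomorphisms fixing $X$.

Suppose $A_0\in T$ contains distinct nulls $n_1,\dots,n_N$ of one sort, where $N=3\cdot r!$. We show that two of them can be merged without leaving $T$. Let $X=C\cup\{n_1,\dots,n_N\}$, and let $\tau$ be an $X$-type containing $A_0$. For $i<j$, define the family
$$\tau_{ij}=\{A\mid A(n_i,n_j)\in\tau\}.$$
For $B\in\tau$, let $B^{ij}$ be a copy of $B$ with $n_i,n_j$ renamed to $x,y$ and all other nulls fresh. Then $B^{ij}(n_i,n_j)$ maps to $B$ fixing $X$, so $B^{ij}\in\tau_{ij}$.

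The family $\tau_{ij}$ is maximal. If $A\notin\tau_{ij}$, then (2) gives $B\in\tau$ with $A(n_i,n_j)\oplus_XB\notin T$. This pattern is isomorphic to the gluing of $A$ and $B^{ij}$, so no family contains both $A$ and $\tau_{ij}$.

Thus the $\tau_{ij}$ colour the pairs with at most $r$ colours. By the classical Ramsey bound $3\cdot r!$ for monochromatic triangles, there are $i<j<l$ with $\tau_{ij}=\tau_{jl}=\tau_{il}=:\sigma$.

The type $\sigma$ is dense. Let $A\in\sigma$ and $A'=A(x,z)\cup A(z,y)$. Then $A'(n_i,n_l)$ maps, fixing $X$, to $A(n_i,n_j)\oplus_XA(n_j,n_l)\in\tau$. Hence $A'\in\tau_{il}=\sigma$.

By assumption, $\sigma$ is therefore not strict. Since $A_0^{ij}\in\sigma$, merging $n_i$ and $n_j$ in $A_0$ gives a member of $T$.

Repeating this step, every member of $T$ maps to a *small* member, one with fewer than $N$ nulls of each sort. There are finitely many small members up to renaming. Their conjunction lies in $T$ and so maps to a small member $V$. This $V$ is safe and all of $T$ maps to it, so it is a view for $T$. ∎

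### A.2 Proofs for Section 5

**Making the automata explicit.** Let $\mathcal O$ be regular. Since no $L_R$ contains the empty word, we may take the automata to be disjoint and free of ε-moves, each with one initial state $i_R$ and one final state $f_R$. For all states $p,q$, add a binary *path predicate* $[p,q]$. The ontology $\mathcal O^+$ consists of:

- the *transition rules* $\rho(x,y)\to[p,q](x,y)$, one for each transition from $p$ to $q$ labelled $\rho$;
- the *composition rules* $[p,q](x,y)\wedge[q,q'](y,z)\to[p,q'](x,z)$;
- the *translations* of the local rules. The guard $R(s,t)$, if there is one, is replaced by $\rho(s,t)$, giving one rule for each $\rho\in L_R$. Every other binary body atom $R(s,t)$ is replaced by $[i_R,f_R](s,t)$.

Secrets are translated like bodies without a guard. The size of $\mathcal O^+$ is polynomial. Except in composition rules, two frontier variables always occur together in a body atom over $\Sigma$.

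**Lemma 12.** *A structure $A$ over $\Sigma$ is safe iff it is contained in a model of $\mathcal O^+$ in which no translated secret holds.*

*Proof.* If $A$ is safe, then its chase under $\mathcal O$ satisfies no secret. Close the chase under the transition and composition rules. Because the chase satisfies the chain rules, every match of a translated body or secret is a match of the original. So the result is the required model.

Conversely, let $N$ be such a model, and let $M$ be the closure of its $\Sigma$-atoms under the chain rules. If $R(s,t)\in M$, then $N$ has a walk from $s$ to $t$ with label in $L_R$. So $[i_R,f_R](s,t)\in N$, and for simple $R$ the walk is a single atom. Hence every match in $M$ of a local body or secret is a match in $N$ of one of its translations. Thus $M$ is a model of $\mathcal O\cup A$ with no secret. ∎

**Profiles.** Until the proof of Theorem 9, $\mathcal O$ is Datalog and a *model* is a finite model of $\mathcal O^+$, safe or not. Let $m$ be the largest number of variable occurrences in $P$ or in a body of $\mathcal O^+$.

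A *feature* over an interface $X$ is a set of atoms, possibly with path predicates, whose terms come from $X$ and from variables $v_1,\dots,v_m$. It may contain at most $m$ variable occurrences in total; its variable-free atoms are unrestricted. Variables are read existentially, and terms of $X$ denote themselves.

The *profile* $\mathrm{pr}(M,X)$ of a model $M$ is the set of features over $X$ that hold in $M$. A profile *extends* its restrictions to smaller interfaces. For $X$ of polynomial size, there are at most exponentially many features and doubly exponentially many profiles.

**Lemma 13.** *Let $M,N$ be models whose common terms lie in $X$, with $\mathrm{pr}(M,X)=\mathrm{pr}(N,X)$. Let $G$ be the closure of $M\cup N$ under the composition rules. Then $G$ is a model. Moreover, $\mathrm{pr}(G,Y)=\mathrm{pr}(M,Y)$ for every interface $Y$ that contains no term of $N$ outside $X$.*

*Proof.* We begin with the second claim. Let $h$ match a feature $f$ over $Y$ in $G$; we must show that $f$ holds in $M$.

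Each atom of $h(f)$ outside $M\cup N$ is the composition of a sequence of path atoms from $M\cup N$. Cut this sequence at its intermediate terms that lie in $X$. Consecutive atoms that meet outside $X$ are both in $M$ or both in $N$. So each piece composes to an atom of $M$ or of $N$.

Form $f'$ from $f$ by splitting the corresponding atoms at these cut points, and by replacing each variable that $h$ sends into $X$ by its image. This adds no variable occurrences. Every model satisfying $f'$ satisfies $f$, and $h$ sends each atom of $f'$ into $M$ or $N$.

Let $f_N$ consist of the atoms of $f'$ not sent into $M$. Its non-variable terms occur in $N$ and belong to $X\cup Y$, hence to $X$. Its variables are sent to terms that do not occur in $M$, so they do not occur in $f'\setminus f_N$. Thus $f_N$ is a feature over $X$ that holds in $N$, and therefore in $M$. Combining its match with $h$ on $f'\setminus f_N$ shows that $f'$, and hence $f$, holds in $M$.

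Now take a match in $G$ of the body of a rule other than a composition rule. The frontier is sent to at most one term, or to the terms of one $\Sigma$-atom, which lies in $M$ or $N$. By symmetry, assume that these terms occur in $M$. The body with its frontier instantiated is a feature, and it holds in $M$ by the claim just proved. So the head is in $M$. ∎

For a set $\Gamma$ of features over $X$, let $K_\Gamma$ be the least model containing a copy of each feature in $\Gamma$, with fresh nulls for its variables. It maps, fixing $X$, to every model that satisfies $\Gamma$. Hence $\Gamma$ is a profile iff $\mathrm{pr}(K_\Gamma,X)=\Gamma$. For $X$ of polynomial size, $K_\Gamma$ is computable in exponential time, so all profiles can be listed in doubly exponential time.

For a profile $\Gamma$ over $X$, let $\langle\Gamma\rangle$ be the set of patterns contained in some model with profile $\Gamma$. It is closed under subsets and under renaming nulls outside $X$.

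**Lemma 14.** *Let $\Gamma,\Gamma_1,\dots,\Gamma_k$ be profiles over $X$.*

1. *A pattern $A$ that shares only terms of $X$ with $K_\Gamma$ is in $\langle\Gamma\rangle$ iff the least model containing $A\cup K_\Gamma$ satisfies no feature over $X$ outside $\Gamma$.*
2. *$\langle\Gamma\rangle$ is closed under $\oplus_X$.*
3. *For $Y\supseteq X$, the set $\langle\Gamma\rangle$ is the union of all $\langle\Theta\rangle$ with $\Theta$ a profile over $Y$ extending $\Gamma$.*
4. *A nonempty set of patterns that is closed under $\oplus_X$ and covered by $\langle\Gamma_1\rangle,\dots,\langle\Gamma_k\rangle$ is contained in one of them.*

*Proof.* For (1), the least model satisfies $\Gamma$, and it maps, fixing $X$, to every model that contains $A$ and has profile $\Gamma$. Item (2) follows from Lemma 13, and (3) from the definition. If (4) failed, we could glue members $A_i\notin\langle\Gamma_i\rangle$ and obtain a member that is not covered. ∎

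Let $\Gamma,\Theta$ be profiles over $X,Y$, and let $g\colon X\to Y$ preserve sorts and fix $C$. Let $g(A)$ be the result of applying $g$ to $A$ and replacing the nulls outside $X$ by fresh ones. Write $\Gamma\le_g\Theta$ if $g(A)\in\langle\Theta\rangle$ for all $A\in\langle\Gamma\rangle$.

**Lemma 15.** *If $X$ and $Y$ each contain at most three nulls, then $\Gamma\le_g\Theta$ is decidable in time doubly exponential in $|\mathbf I|$.*

*Proof.* Let $K=K_\Theta$, with its fresh nulls chosen outside $X$. Let $\Pi$ extend $\mathcal O^+$ with a rule $f\to\mathit{goal}$ for each feature $f\notin\Theta$ over $Y$.

Call a null *new* if it is not in $X\cup Y$ and does not occur in $K$. It suffices to consider models $N$ whose nulls outside $X$ are new. Extend $g$ by the identity on new nulls, and let $N^g$ be the image under $g$ of the sound atoms of $N$. By Lemma 14(1), $\Gamma\le_g\Theta$ fails iff some such $N$ has profile $\Gamma$ and $\Pi$ derives *goal* from $K\cup N^g$.

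Let $\alpha$ range over *goal* and the atoms whose terms are new, in $Y$, or in $K$. Let $X_\alpha$ be $X$ together with the new nulls of $\alpha$. For a profile $\Delta$ over $X_\alpha$, call $(\Delta,\alpha)$ *good* if there is an $N$ with $\mathrm{pr}(N,X_\alpha)=\Delta$ such that $\Pi$ derives $\alpha$ from $K\cup N^g$. We must decide whether $(\Gamma,\mathit{goal})$ is good.

We claim that the good pairs are exactly those generated by the following clauses.

- (a) Generate $(\Delta,\alpha)$ if $\alpha\in K$, or if $\alpha=g(\beta)$ for a sound atom $\beta$ with $\{\beta\}\in\Delta$.
- (b) Let $\beta_1\wedge\dots\wedge\beta_k\to\alpha$ be an instance of a rule of $\Pi$. Let $Z$ be $X$ together with its new nulls, and let $\Lambda$ be a profile over $Z$. If every $(\Lambda|_{X_{\beta_i}},\beta_i)$ has been generated, generate $(\Lambda|_{X_\alpha},\alpha)$.

Every good pair is generated, by induction on the derivation of $\alpha$, taking all profiles from the witnessing $N$.

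Conversely, pairs from (a) are good, as any model with profile $\Delta$ shows. For (b), take a model $N_0$ with profile $\Lambda$ and witnesses $N_1,\dots,N_k$ for the premises. For $i\ge1$, rename the nulls of $N_i$ outside $X_{\beta_i}$ to fresh new nulls.

Attach $N_1,\dots,N_k$ to $N_0$ in turn, using Lemma 13 along $X_{\beta_i}$. Each step preserves the profile over $Z$, so the next step applies. The final model has profile $\Lambda$ and contains all the $N_i$. Hence every $\beta_i$ is derived from it, and so is $\alpha$. This proves the claim.

Goodness is invariant under renaming of new nulls, and each rule instance has at most $m$ of them. Both $K$ and $\Pi$ have exponential size. Up to renaming, there are thus doubly exponentially many pairs and applications of (b), and the fixpoint can be computed within the stated time. ∎

**Proof of Theorem 7 (upper bounds).** Call a profile $\Phi$ over $C$ *safe* if it contains no translated secret. In that case $\langle\Phi\rangle$ is a safe set, by Lemmas 12 and 14(2) and compactness.

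Conversely, by Lemma 12 the least model containing a safe pattern has a safe profile. By Lemma 14(4), every optimal theory is therefore contained in some $\langle\Phi\rangle$ with $\Phi$ safe. So the optimal theories are exactly the maximal sets of this form. We find them by Lemma 15, with $g$ the identity.

Fix an optimal theory $T=\langle\Phi\rangle$ and a sort. Let $\Psi$ range over the profiles over $C\cup\{x,y\}$ that extend $\Phi$. By Lemma 14(2)–(4), each $\langle\Psi\rangle$ is a family and every family is contained in one of them. Thus the binary types are the maximal sets $\langle\Psi\rangle$. There are at most doubly exponentially many, and Lemma 15 identifies them.

*Strictness.* The set $\{A(x,x)\mid A\in\langle\Psi\rangle\}$ is closed under gluing along $C\cup\{x\}$. By Lemma 14(3) and (4), $\langle\Psi\rangle$ fails to be strict iff some profile $\Theta$ over $C\cup\{x\}$ extending $\Phi$ satisfies
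$$\Psi\le_{(x,y)\mapsto(x,x)}\Theta.$$

*Density.* The set $\{A(x,z)\cup A(z,y)\mid A\in\langle\Psi\rangle\}$ is closed under gluing along $C\cup\{x,y,z\}$. By Lemma 14(2)–(4), $\langle\Psi\rangle$ is dense iff some profile $\Theta$ over $C\cup\{x,y,z\}$ extending $\Psi$ satisfies both
$$\Psi\le_{(x,y)\mapsto(x,z)}\Theta\quad\text{and}\quad\Psi\le_{(x,y)\mapsto(z,y)}\Theta.$$

By Theorem 5, doubly exponentially many calls to Lemma 15 therefore decide, for every optimal theory, whether it has a view.

If $T$ has one, the bound $3\cdot r!$ is at most triply exponential. List the patterns within this bound, keep those in $T$ using Lemma 14(1), and output one to which all the others map. By the last paragraph of the proof of Theorem 5, such a pattern exists and is a view for $T$. ∎

**Proof of Theorem 9.** Let $T$ be an optimal theory, and let $A$ be the union of its members with their nulls renamed apart. By Lemma 12, $A$ lies in a possibly infinite model $M$ of $\mathcal O^+$ with no translated secret.

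Let $\beta$ be a translated local body or secret; its graph is a forest. For a variable $v$ of $\beta$, root the tree containing $v$ at $v$. For each $u$ in that tree, the *branch* $\beta_{v,u}(u)$ is the conjunction of the non-ground atoms whose variables all lie in the subtree of $u$. All its variables except $u$ are existentially quantified.

Let $\mathcal F$ consist of the following formulae in one variable:

- all unary atoms, all branches, and the identities $x=c$ for $c\in C$;
- all formulae $\exists y.\,\pi(x,y)\wedge\gamma(y)$, where $\pi$ is a role over $\Sigma$ or the path predicates and $\gamma$ is a branch or an identity.

Let $h$ identify the terms of $M$ that agree on $\mathcal F$. It merges no constant with another term. Let $N$ be the closure of $h(M)$ under the composition rules.

*Claim.* Let $\gamma$ be a branch or an identity. If $\pi(h(s),h(t))\in N$ and $M\models\gamma(t)$, then $M\models\exists y.\,\pi(s,y)\wedge\gamma(y)$.

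We use induction on the number of atoms of $h(M)$ composed to obtain $\pi(h(s),h(t))$. If there is one, it has a preimage $\pi(s',t')\in M$. Then $t'$ satisfies $\gamma$, so $s'$ satisfies the required formula, and so does $s$.

Otherwise, split off the atom at the $h(s)$ end, with preimage $\pi_1(s',u)\in M$. Let $\pi_2(h(u),h(t))$ be the composition of the rest. By induction, $M\models\exists y.\,\pi_2(u,y)\wedge\gamma(y)$. A composition rule in $M$ gives the required formula at $s'$, and hence at $s$. This proves the claim.

By the claim and induction on subtrees, $N\models\gamma(h(s))$ implies $M\models\gamma(s)$ for every branch $\gamma$. Likewise, atoms of $N$ over constants alone belong to $M$. So any match of $\beta$ in $N$ yields a match in $M$, and if the former sends a chosen variable to $h(s)$, the latter can send it to $s$. Consequently $N$ satisfies no translated secret. It also satisfies the translated rules with at most one frontier variable, because $h$ preserves heads.

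Suppose that $\beta$ has a guard $\rho(x,y)$. The atom matching it in $N$ is over $\Sigma$, so it has a preimage $\rho(s,t)\in M$. The branches $\beta_{y,x}$ and $\beta_{x,y}$ hold in $M$ at $s$ and $t$, respectively, and the remaining components of $\beta$ hold as well. So the head holds at $(s,t)$ in $M$, and at $(h(s),h(t))$ in $N$. Transition rules hold for the same reason.

Thus $N$ is a finite model of $\mathcal O^+$ with no translated secret. By Lemma 12, $h(A)$ is safe, and by Proposition 2 it is a view for $T$. It has at most $2^{|\mathcal F|}$ terms. For policies of bounded arity there are polynomially many secrets, so $|\mathcal F|$ is polynomial. ∎

## B Appendix (Reduction)

We prove the lower bound in Theorem 7.

**The source problem.** A *configuration* is a map $\kappa\colon\{0,1\}^n\to\{0,1\}$. A *literal* $(d,\vec z,b)$ holds in a triple $(\kappa_0,\kappa_1,\kappa_2)$ if $\kappa_d(\vec z)=b$. A *test* is a Boolean circuit that maps each $j\in\{0,1\}^n$ to a clause of $\ell$ literals. A triple *passes* the test if it satisfies all these clauses.

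The input consists of three tests, *init*, *step* and *acc*. The *winning* configurations are defined inductively: $\kappa_0$ wins if some triple $(\kappa_0,\kappa_1,\kappa_2)$ passes *acc*, or passes *step* with $\kappa_1$ and $\kappa_2$ winning. The question is whether some triple with a winning first component passes *init*.

This problem is 2ExpTime-hard, because alternating exponential space equals 2ExpTime [Chandra et al., 1981]. Use the Cook–Levin encoding of a machine with binary branching. The tests *init* and *acc* say that $\kappa_0$ is initial and accepting, respectively. The test *step* says that $\kappa_1,\kappa_2$ are the two successors of a universal $\kappa_0$, or twice the same successor of an existential one. Each is a conjunction of constant-width clauses that a polynomial-size circuit can generate.

**Certificates.** The constants are $0,1,2$. For a test $t$, a *$t$-gadget* on $(s_0,s_1,s_2)$ consists of the following atoms, with fresh nulls:

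- a label $t(g)$, and atoms $\mathit{Arm}(g,p_d)$, $\mathit{Side}(p_d,d)$, $\mathit{To}(p_d,s_d)$ for $d=0,1,2$;
- a complete binary $\mathit{Ch}$-tree of depth $n$ rooted at $g$, in which the two children of each node of depth $i-1$ are labelled $L_{i,0}$ and $L_{i,1}$;
- one label from $\mathit{Pick}_1,\dots,\mathit{Pick}_\ell$ on each leaf.

A leaf at position $j\in\{0,1\}^n$ with label $\mathit{Pick}_k$ *picks* the $k$-th literal of clause $j$ of $t$.

A *win tree* for $s_0$ is either an *acc*-gadget on $(s_0,s_1,s_2)$, or a *step*-gadget on $(s_0,s_1,s_2)$ with win trees for $s_1$ and $s_2$. A *certificate* with root $s_0$ is an *init*-gadget on $(s_0,s_1,s_2)$ with a win tree for $s_0$. The root is a null, and each gadget uses fresh nulls $s_1,s_2$.

**The instance.** The dataset contains all facts over $0,1,2$, so it entails every Boolean CQ over the signature. The policy is
$$P(e_0,e_1,z_1,\dots,z_n)=\exists s.\,\theta_0(s,e_0,\vec z)\wedge\theta_1(s,e_1,\vec z),$$
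where $\theta_b(s,e,\vec z)$ is
$$\exists p,g,x.\ \mathit{To}(p,s)\wedge\mathit{Side}(p,e)\wedge\mathit{Arm}(g,p)\wedge\mathit{Ch}^n(g,x)\wedge\mathit{Side}(x,e)\wedge\mathit{Val}_b(x)\wedge\bigwedge_iB_i(x,z_i)$$
and $\mathit{Ch}^n$ abbreviates a path of length $n$. Say that $s$ is *assigned $b$ at $\vec z$* if $\theta_b(s,e,\vec z)$ holds for some constant $e$. A secret holds exactly when some term is assigned both values at one tuple of constants.

The ontology has three groups of rules.

*Passive rules* copy the labels $t$ and $L_{i,b}$ downwards along $\mathit{Ch}$. They also evaluate the circuits at each term, with two unary predicates per gate. At a term $x$ labelled $t$, $\mathit{Pick}_k$ and $L_{1,j_1},\dots,L_{n,j_n}$, they derive $\mathit{Side}(x,d)$, $\mathit{Val}_b(x)$ and all $B_i(x,z_i)$, where $(d,\vec z,b)$ is the picked literal. Each rule with one of these heads has $t(x)$ and $\mathit{Pick}_k(x)$ in its body.

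*Active rules* recognise certificates. Let $G_t$ abbreviate $t(g)\wedge U_0(g)\wedge\bigwedge_d(\mathit{Arm}(g,p_d)\wedge\mathit{Side}(p_d,d)\wedge\mathit{To}(p_d,s_d))$. Start from
$$\begin{gathered}
\mathit{Pick}_k(x)\to U_n(x),\qquad \mathit{Ch}(x,y)\wedge L_{i,b}(y)\wedge U_i(y)\to U_{i,b}(x),\\
U_{i,0}(x)\wedge U_{i,1}(x)\to U_{i-1}(x),\qquad G_{\mathit{acc}}\to\mathit{Win}(s_0),\\
G_{\mathit{step}}\wedge\mathit{Win}(s_1)\wedge\mathit{Win}(s_2)\to\mathit{Win}(s_0),\qquad G_{\mathit{init}}\wedge\mathit{Win}(s_0)\to\mathit{Goal}(s_0).
\end{gathered}$$
The last three bodies are trees. Split them into guarded rules, using fresh unary predicates for subtrees. Call all head predicates of this group *active*. Finally, add $F(v)$ to each body in the group, where $v$ is the head variable and $F$ is a fresh predicate.

*Control rules* spread $F$ in both directions along $\mathit{Ch}$, $\mathit{Arm}$ and $\mathit{To}$. They also include:

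- $J(x)\to F(x)$ for each active predicate $J$;
- $\mathit{Goal}(x)\to\alpha$ for each atom $\alpha$ of the policy with all its variables set to $0$;
- $E(x,x)\to F(x)$, for a fresh predicate $E$.

The instance has polynomial size and a guarded ontology. Any *Goal* atom discloses a secret.

**Positive inputs have no optimal view.** Take a certificate that describes a solution, with every leaf picking a true literal. Let $Q_k$ consist of $k$ disjoint copies of it, with roots $r_1,\dots,r_k$, and the atoms $E(r_i,r_j)$ for $i<j$.

Only passive rules fire on $Q_k$. In its least model $M_k$, each term is assigned only values of the configuration it represents. So $M_k$ satisfies no secret.

Let $M$ be any model of the ontology that satisfies no secret and shares no null with $M_k$. In every body and every secret, each atom has a variable as first argument, and the variables are connected through $\mathit{Ch}$, $\mathit{Arm}$ and $\mathit{To}$. In $M_k$, all first arguments are nulls, and these three predicates relate only nulls. So any match in $M\cup M_k$ lies wholly in $M$ or wholly in $M_k$, and the union is safe. By maximality, every optimal theory contains every $Q_k$.

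Suppose that all the $Q_k$ map to one finite structure. For large $k$, two roots have the same image, which then carries an $E$-loop. The predicate $F$ spreads over the image of a certificate, and the active rules derive *Goal*. The structure is therefore unsafe. By Proposition 2 there is no optimal view.

**Negative inputs have an optimal view.** Obtain $\mathbf I'$ by strengthening $E(x,x)\to F(x)$ to $E(x,y)\to F(x)$. This instance is regular and acyclic, and it has the same secrets and entailed queries as $\mathbf I$. We show that it also has the same safe structures. Theorem 9 and Proposition 2 then give an optimal view for $\mathbf I$.

Safety for $\mathbf I'$ clearly implies safety for $\mathbf I$. For the converse, let $M$ be the least model of a structure that is safe for $\mathbf I$; it has no *Goal* atom. Consider the connected components of $M$ under $\mathit{Ch}$, $\mathit{Arm}$ and $\mathit{To}$. By the control rules, each has either $F$ everywhere, or neither $F$ nor any active atom.

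Add $F$ to all terms and close under the active rules, obtaining $M'$. Only components of the second kind change. If *Goal* is derived in one of them, unfolding its derivation gives a homomorphism from a certificate to $M$.

In that case, for each term $s$ put $\kappa_s(\vec z)=1$ iff $s$ is assigned $1$ at $\vec z$ in $M$. If a leaf of a gadget on $(s_0,s_1,s_2)$ picks $(d,\vec z,b)$, then by the passive rules the image of $s_d$ is assigned $b$ at $\vec z$. No term is assigned both values, so every picked literal is true. Every gadget then passes its test, and the input is positive, a contradiction.

Hence $M'$ has no *Goal* atom. It differs from $M$ only on $F$ and the active predicates, which occur neither in the passive rules nor in the policy. So $M'$ is a model of the ontology of $\mathbf I'$ with no secret, as required. ∎
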